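\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\tphi}{\tilde{\boldsymbol{\phi}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Kernel Banzhaf: A Short and Elementary Proof\\ of the Approximation Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
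Banzhaf values measure the importance of each of $n$ features by an average over exponentially many subsets. The Kernel Banzhaf algorithm of Liu et al.\ estimates them by solving a sampled regression problem. Its main guarantee is that $O(n\log\frac n\delta+\frac{n}{\delta\epsilon})$ samples give a $(1+\epsilon)$-approximate solution with probability $1-\delta$. The existing proof uses leverage scores, a matrix concentration inequality, and approximate matrix multiplication. We give a self-contained proof, about a page long, that uses none of these. Because the rows of the regression problem are scaled sign vectors, the sampling error of their Gram matrix is a quadratic form with no square terms. Such a form equals its average over balls, so Jensen's inequality controls it in all directions at once. The proof also gives the smaller sample bound $O(n+\log\frac1\delta+\frac{n}{\delta\epsilon})$, with explicit constants.
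\end{abstract}

\section{Introduction}

A common way to explain the output of a machine learning model is to treat its features as players in a cooperative game. A set function $v$ records what the model achieves with each subset of the features $[n]=\{1,\dots,n\}$, and a feature is scored by how much it changes $v$. The \emph{Banzhaf value} \citep{banzhaf} of feature $i$ is the uniform average of these changes:
\begin{equation}\label{eq:banzhaf}
\phi_i=\frac1{2^{n-1}}\sum_{S\subseteq[n]\setminus\{i\}}\big[v(S\cup\{i\})-v(S)\big].
\end{equation}

Evaluating $v$ is expensive, so in practice this sum is estimated from samples. Monte Carlo methods do so directly \citep{wangjia}. Following the example of Kernel SHAP for Shapley values \citep{lundberg,covert,musco}, \citet{liu} proposed \emph{Kernel Banzhaf}, which fits a linear function to $v$ on random subsets and their complements. Their main theorem (Theorem 3.2 there) says that, for every $v$, a sample of size $O(n\log\frac n\delta+\frac n{\delta\epsilon})$ gives a fit whose squared error over all subsets is within a factor $1+\epsilon$ of the best possible, with probability $1-\delta$.

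Guarantees of this kind have two ingredients \citep{sarlos,drineas}. The optimal residual must remain nearly orthogonal to the sampled design matrix, and the sampled design matrix must not shrink any direction by much. The first is a variance calculation. The second is the difficult one, since it concerns infinitely many directions, and it is normally imported from random matrix theory.

\paragraph{Our Contributions.}
We keep this standard outline and prove the difficult ingredient in a few lines. For a sign vector $\z$, the polynomial $\|\y\|^2-\ip{\z}{\y}^2$ contains no term $y_i^2$. A sum of such polynomials therefore equals its average over any ball centered at $\y$. If the sum is large at even one point, then the integral of its exponential over a fixed ball is large too, and Markov's inequality shows that this is unlikely.

The idea of controlling a random quadratic form by averaging it comes from the PAC-Bayesian arguments of \citet{audibert} and \citet{oliveira}. The closest earlier proof is that of \citet[Proposition 2]{zhivotovskiy}, who averages a bilinear form over a product of two balls. What we add is the observation that, for sign vectors, averaging leaves the quadratic form itself unchanged, which removes the technical steps of those arguments. Section~\ref{sec:guarantees} gives a detailed comparison.

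In summary:
\begin{enumerate}
\item We prove the Kernel Banzhaf guarantee for the original algorithm, every set function, and all $\epsilon>0$ and $\delta\in(0,1)$. The tools are the second and fourth moments of a sum of random signs and the inequalities of Jensen, Markov, and Cauchy--Schwarz.
\item The same proof replaces the term $n\log\frac n\delta$ in the sample bound by $n+\log\frac1\delta$.
\end{enumerate}

\section{Background}

We identify a set $S\subseteq[n]$ with the vector $\z\in\{-1,1\}^n$ that has $z_i=1$ exactly when $i\in S$, and we write $v(\z)$ for $v(S)\in\R$. The complement of $S$ corresponds to $-\z$. Norms are Euclidean and logarithms are natural.

Inside an expectation, $\z$ is uniform on $\{-1,1\}^n$. In this notation, Equation~\ref{eq:banzhaf} reads
\[
\bphi=2\E[v(\z)\z].
\]
A monomial in $z_1,\dots,z_n$ has mean one if all its exponents are even, and mean zero otherwise. Expanding therefore gives, for every $\y\in\R^n$,
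\begin{equation}\label{eq:moments}
\E[\ip{\z}{\y}\z]=\y,\qquad
\E\ip{\z}{\y}^2=\|\y\|^2,\qquad
\E\ip{\z}{\y}^4=3\|\y\|^4-2\sum_i y_i^4\le3\|\y\|^4 .
\end{equation}

\section{Kernel Banzhaf}

We first recall the regression problem and the algorithm of \citet{liu}, and then state the guarantee.

\subsection{Linear Regression Formulation}

Let $\A\in\R^{2^n\times n}$ have one row $\frac12\z^\top$ for each sign vector $\z$, and let $\bb\in\R^{2^n}$ have the corresponding entries $v(\z)$. Define the residual at $\bphi$ and its mean square by
\[
r(\z)=v(\z)-\tfrac12\ip{\z}{\bphi},\qquad
\sigma^2=\E[r(\z)^2]=2^{-n}\|\A\bphi-\bb\|^2 .
\]

\begin{theorem}[Regression Identity]\label{thm:identity}
We have $\E[r(\z)\z]=\mathbf 0$ and, for every $\h\in\R^n$,
\begin{equation}\label{eq:identity}
2^{-n}\|\A(\bphi+\h)-\bb\|^2=\sigma^2+\tfrac14\|\h\|^2 .
\end{equation}
In particular, $\bphi$ is the unique minimizer of $\|\A\x-\bb\|^2$.
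\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:identity}]
By Equation~\ref{eq:moments}, $\E[r(\z)\z]=\frac12\bphi-\frac12\bphi=\mathbf 0$. The left side of Equation~\ref{eq:identity} is $\E[(\frac12\ip{\z}{\h}-r(\z))^2]$. On expanding the square, the cross term vanishes and the other two terms give the right side.
\end{proof}

\paragraph{Earlier Formulations.}
The last assertion is Theorem 3.1 of \citet{liu}, and the proof above is the usual orthogonality calculation. The link between Banzhaf values and least squares goes back to \citet{hammer}.

\subsection{The Algorithm}

Given a budget of $m=2k$ evaluations, Kernel Banzhaf draws independent uniform sign vectors $\z_1,\dots,\z_k$ and evaluates $v$ at each $\z_j$ and $-\z_j$. It returns a vector $\tphi$ that minimizes
\begin{equation}\label{eq:sampled}
\sum_{j=1}^k\Big[\big(\tfrac12\ip{\z_j}{\x}-v(\z_j)\big)^2+\big(\tfrac12\ip{-\z_j}{\x}-v(-\z_j)\big)^2\Big]
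\end{equation}
over $\x\in\R^n$. If there are several minimizers, any one may be returned.

\subsection{Approximation Guarantees}\label{sec:guarantees}

The following two results are proved in full in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
Let $v$ be any set function, let $\epsilon>0$, and let $\delta\in(0,1)$. If $m$ is even and
\[
m\ge800\Big(n+\log\frac2\delta\Big)+\frac{16n}{\delta\epsilon},
\]
then, with probability at least $1-\delta$, the output of Kernel Banzhaf satisfies
\begin{equation}\label{eq:main}
\|\A\tphi-\bb\|^2\le(1+\epsilon)\|\A\bphi-\bb\|^2 .
\end{equation}
\end{theorem}

This contains Theorem 3.2 of \citet{liu}. Indeed, $n+\log\frac2\delta=O(n\log\frac n\delta)$ for $n\ge2$, and for $n=1$ the algorithm is exact because one pair covers both subsets. We have not optimized the constants. Their bound on the error in the Banzhaf values follows with the same number of samples.

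\begin{corollary}\label{cor:l2}
Suppose $\bphi\ne\mathbf 0$, and put $\gamma=\|\A\bphi-\bb\|^2/\|\A\bphi\|^2$. Then Equation~\ref{eq:main} is equivalent to
\[
\|\tphi-\bphi\|^2\le\epsilon\gamma\|\bphi\|^2 .
\]
\end{corollary}

\paragraph{Comparison of Proofs.}
\citet{liu} compute the leverage scores of $\A$ and adapt the analysis of leverage score sampling to blocks of two rows. They bound a matrix variance with Gershgorin's theorem, apply a matrix concentration inequality, and use a block matrix multiplication estimate of \citet{wu}. The blocks can be avoided, because paired sampling amounts to fitting the odd part of $v$ \citep[Theorem 3.2]{fumagalli}. Equation~\ref{eq:normal} below is the linear case of that observation.

Even after this shortcut, one must bound the smallest eigenvalue of $\sum_j\z_j\z_j^\top$ from below. We do so in Lemma~\ref{lem:lower}. Its statement is classical up to constants, and bounds of this kind have been proved in several ways.
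\begin{itemize}
\item \emph{Matrix Chernoff bounds} are quick to quote, but their standard proofs rest on the Golden--Thompson inequality or Lieb's concavity theorem \citep{ahlswede,tropp}. They are also the source of the factor $\log n$.
\item The \emph{net argument} \citep[Theorem 4.6.1]{vershynin} needs a covering bound, a step from the net to the sphere, and Bernstein's inequality for subexponential variables.
\item The \emph{small-ball method} \citep{koltchinskii} combines an anti-concentration estimate with uniform deviation bounds for empirical processes.
\item The \emph{PAC-Bayesian proofs} use the variational formula for relative entropy. \citet{oliveira} averages against a Gaussian. This leaves a random trace term, which he controls by truncation and Bennett's inequality. \citet{zhivotovskiy} has no trace term because he averages a bilinear form. Its summands can have either sign, and he bounds their exponential moments through subexponential norms.
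\end{itemize}
Our proof takes its one-sided scalar estimate from Oliveira and its uniform measure on balls from Zhivotovskiy. For sign vectors the trace term is identically zero, so neither truncation nor a bilinear form is needed, and the entropy calculation reduces to the inclusion of one ball in another. The improved sample bound could also be deduced from any of the last three approaches; our contribution is the shorter route to it.

\section{Conclusion}

The Kernel Banzhaf guarantee follows from two applications of Markov's inequality, one to the squared norm of a sum of independent vectors and one to an integral over a ball. The argument uses the fact that the rows of the Banzhaf design have independent signs. We make no claim about leverage score sampling for general matrices, where a factor $\log n$ is necessary, or about the separate extension to probabilistic values in \citet{liu}.

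\appendix

\section{Proofs of the Approximation Guarantees}\label{app:proofs}

We start with the corollary, which needs only the regression identity.

\begin{proof}[Proof of Corollary~\ref{cor:l2}]
Equation~\ref{eq:moments} gives $2^{-n}\|\A\bphi\|^2=\frac14\|\bphi\|^2$, so $\gamma\|\bphi\|^2=4\sigma^2$. By Equation~\ref{eq:identity}, both inequalities then say that $\|\tphi-\bphi\|^2\le4\epsilon\sigma^2$.
\end{proof}

The theorem needs one lemma.

\begin{lemma}[Lower Spectral Bound]\label{lem:lower}
Let $\z_1,\dots,\z_k$ be independent and uniform on $\{-1,1\}^n$. With probability at least $1-2^ne^{-k/400}$,
\begin{equation}\label{eq:lower}
\sum_{j=1}^k\ip{\z_j}{\y}^2\ge\frac k2\|\y\|^2\qquad\text{for all }\y\in\R^n .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $B\subset\R^n$ be the closed ball of radius $\frac1{10}$ about the origin, and let
\[
Q(\y)=\sum_{j=1}^k\big(\|\y\|^2-\ip{\z_j}{\y}^2\big).
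\]
The square terms cancel, so $Q$ is a linear combination of the monomials $y_iy_\ell$ with $i\ne\ell$. For $\w$ uniform in $B$, both $w_i$ and $w_iw_\ell$ have mean zero, by the symmetry $w_i\mapsto-w_i$. Hence, for every $\uu$, the average of $Q$ over $\uu+B$ is $Q(\uu)$.

Suppose Equation~\ref{eq:lower} fails. By scaling, some $\uu$ of norm $\frac1{10}$ has $Q(\uu)>k/200$. Jensen's inequality and the inclusion $\uu+B\subseteq2B$ give
\[
e^{k/200}<e^{Q(\uu)}\le\frac1{\vol B}\int_{\uu+B}e^{Q(\y)}\,d\y\le\frac1{\vol B}\int_{2B}e^{Q(\y)}\,d\y=:Z .
\]

The random variable $Z$ does not involve $\uu$, and it remains to bound its mean. Fix $\y\in2B$. By the inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and Equation~\ref{eq:moments},
\[
\E e^{-\ip{\z}{\y}^2}\le1-\|\y\|^2+\tfrac32\|\y\|^4\le e^{-\|\y\|^2+\frac32\|\y\|^4}.
\]
The $\z_j$ are independent and $\|\y\|\le\frac15$, so $\E e^{Q(\y)}\le e^{\frac32k\|\y\|^4}\le e^{k/400}$. Integrating over $2B$, whose volume is $2^n\vol B$, gives $\E Z\le2^ne^{k/400}$. By Markov's inequality, $\Pr(Z>e^{k/200})\le2^ne^{-k/400}$.
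\end{proof}

The rest is a variance calculation.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=m/2$ and $\h=\tphi-\bphi$. The gradient of the objective in Equation~\ref{eq:sampled} is $\sum_j\big(\ip{\z_j}{\x}-v(\z_j)+v(-\z_j)\big)\z_j$, and it vanishes at $\x=\tphi$. Substituting $v(\z)-v(-\z)=\ip{\z}{\bphi}+r(\z)-r(-\z)$, we obtain
\begin{equation}\label{eq:normal}
\frac1k\sum_{j=1}^k\ip{\z_j}{\h}\z_j=\g,\qquad\text{where}\quad
\g=\frac1k\sum_{j=1}^k\big(r(\z_j)-r(-\z_j)\big)\z_j .
\end{equation}
If Equation~\ref{eq:lower} holds, taking the inner product with $\h$ gives $\frac12\|\h\|^2\le\ip{\g}{\h}\le\|\g\|\|\h\|$, and hence $\frac14\|\h\|^2\le\|\g\|^2$.

The summands of $\g$ are independent, and each has mean $2\E[r(\z)\z]=\mathbf 0$. Since $\|\z\|^2=n$,
\[
\E\|\g\|^2=\frac nk\E\big[(r(\z)-r(-\z))^2\big]\le\frac{4n\sigma^2}k .
\]
By Markov's inequality, $\|\g\|^2\le\epsilon\sigma^2$ except with probability at most $4n/(k\epsilon)$. (If $\sigma=0$, then $\g=\mathbf 0$ always.)

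Combining this with Lemma~\ref{lem:lower}, we have $\frac14\|\h\|^2\le\epsilon\sigma^2$ except with probability at most
\[
2^ne^{-m/800}+\frac{8n}{m\epsilon}\le\frac\delta2+\frac\delta2 .
\]
By Equation~\ref{eq:identity}, the inequality $\frac14\|\h\|^2\le\epsilon\sigma^2$ is exactly Equation~\ref{eq:main}.
\end{proof}

\end{document}
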